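# A Short Proof of the Central Limit Theorem for Integrated Square Error of Multivariate Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hall's central limit theorem for the integrated square error of a $p$-variate kernel density estimator. All three bandwidth regimes are covered, under the original assumptions: a bounded nonnegative kernel with zero mean and scalar covariance matrix, a bounded density with bounded and uniformly continuous second derivatives, $h\to0$ and $nh^p\to\infty$. The proof rests on one elementary inequality for the joint characteristic function of a sum of independent, identically distributed variables and a degenerate $U$-statistic of order two. The same inequality yields Hall's theorem on degenerate $U$-statistics with variable kernels. No martingales are used, and no moment of a sum beyond the second is computed.

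*AMS subject classifications:* Primary 62G07; Secondary 60F05.

*Key words and phrases:* central limit theorem, characteristic function, density estimator, integrated square error, $U$-statistic.

## 1. INTRODUCTION

Suppose a density $f$ on $\mathbb R^p$ is estimated from $n$ independent observations by a kernel estimator $f_n$ with bandwidth $h$, and let
$$I_n=\int\{f_n(x)-f(x)\}^2\,dx$$
be the integrated square error. Following work in one and two dimensions [4, 15], Hall [8] proved that $I_n-E(I_n)$ is asymptotically normal in every dimension, under the conditions recalled in Section 4. The fluctuation consists essentially of a linear statistic and a degenerate $U$-statistic. Either may dominate, and at the optimal order of bandwidth both contribute, so their joint limit is needed.

Hall treats the $U$-statistic with the martingale central limit theorem. This requires the fourth moments of the increments and the variance of the sum of their conditional variances. In the application these lead to quadruple integrals, and a further martingale argument is outlined for the joint limit.

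Many other treatments of such $U$-statistics now exist. De Jong [5] gave a fourth moment criterion, and Jammalamadaka and Janson [10] obtained joint limits for the linear and degenerate parts. Stein's method is applied in [6, 11, 12, 13]; in particular, [6, Corollary 3.5] recovers Hall's $U$-statistic theorem from exchangeable pairs and a product formula. Robins et al. [14] condition on a partition of the sample space and use a higher moment inequality for $U$-statistics. Huang et al. [9] combine spectral truncation with Lindeberg replacement. Several of these papers go further than we do, to rates of convergence, higher orders or dependent data. In general they must show that a conditional variance is nearly constant, or bound a moment of a sum of order greater than two.

Our argument does neither. We differentiate the characteristic function, which by symmetry singles out one summand $H(X_1,X_2)$, and then hold the other $n-2$ observations fixed. Apart from that summand, the exponential is now a product of a function of $X_1$ and the same function of $X_2$. The troublesome term is therefore a value of the quadratic form with kernel $H$, and it is bounded by the operator norm of $H$ times a second moment. A linear statistic merely changes the function, so joint normality needs no separate argument.

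The framework is borrowed. The differential equation for the characteristic function is Tikhomirov's [17] version of Stein's method [16]. Deleting both indices of a summand is the usual device for dissociated and decomposable sums [1, 2]. Characteristic functions of quadratic statistics are studied in depth in [3, 7], and conditioning to obtain a product structure is familiar from [3]. Spectral conditions for normality appear in [5, 8, 14]. Our contribution is to apply the operator norm directly to the factorized exponential, which to our knowledge has not been done before, and to derive the whole of Hall's theorem from this. The only limit theorems we quote are Lévy's continuity theorem, Slutsky's lemma and the central limit theorem for independent, identically distributed variables.

Section 2 proves the inequality and deduces Theorem 1 of [8]. Section 3 expands $I_n$, and Section 4 obtains Theorem 2 of [8] with the help of two calculus lemmas. These are proved in Section 5.

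## 2. AN INEQUALITY FOR DEGENERATE $U$-STATISTICS

Let $X_1,\dots,X_n$, $n\ge2$, be independent and identically distributed. Let $H$ be a real symmetric kernel, write $H_{jl}=H(X_j,X_l)$, and suppose that $E(H_{12}\mid X_1)=0$ almost surely and $0<E(H_{12}^4)<\infty$. Put
$$U=\sum_{j<l}H_{jl},\qquad N=\tfrac12n(n-1),\qquad s^2=E(U^2)=N\,E(H_{12}^2).$$
The last equality holds because degeneracy makes the summands orthogonal. Let $\rho$ be the smallest constant such that
$$|E\{H_{12}\,u(X_1)u(X_2)\}|\le\rho\,E|u(X_1)|^2\tag{2.1}$$
for all bounded, measurable, complex-valued $u$, and define
$$\delta=\frac{\rho}{\{E(H_{12}^2)\}^{1/2}}+\frac{\{n^{-1}E(H_{12}^4)\}^{1/2}}{E(H_{12}^2)}.$$

**THEOREM 1.** *Let $H$ be as above, and let $L=\sum_jg(X_j)$, where $g(X_1)$ is real with zero mean and finite variance. For all real $t$,*
$$\left|E\,e^{i(L+tU/s)}-e^{-t^2/2}E\,e^{iL}\right|\le5\delta\,|t|\,\{E(L^2)+2t^2\}.$$

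*Proof.* Rescaling $H$ does not change $\delta$, so we take $s=1$. Then
$$N\,E(H_{12}^2)=1,\qquad \delta=N^{1/2}\rho+N\{n^{-1}E(H_{12}^4)\}^{1/2}.$$
Put $\varphi(t)=E\,e^{i(L+tU)}$ and $B^2=E(L^2)+2t^2$, with $B\ge0$. Separate the terms involving $X_1$ or $X_2$ by writing
$$L+tU=V+tH_{12},\qquad V=W+A(X_1)+A(X_2),\qquad A(x)=g(x)+t\sum_{l\ge3}H(x,X_l),$$
where $W$ depends only on $X_3,\dots,X_n$. Let $R=|A(X_1)|+|A(X_2)|+|tH_{12}|$. By orthogonality,
$$E\{A^2(X_1)\}=n^{-1}E(L^2)+(n-2)t^2/N\le B^2/n.$$
Also $E(t^2H_{12}^2)=t^2/N\le B^2/n$, and hence $E(R^2)\le9B^2/n$.

By symmetry, $\varphi'(t)=iN\,E\{H_{12}e^{i(V+tH_{12})}\}$. By independence, $N\,E(H_{12}^2e^{iW})=E\,e^{iW}$. Consequently
$$\begin{aligned}\varphi'(t)+t\varphi(t)={}&iN\,E(H_{12}e^{iV})\\&+iN\,E\big[H_{12}\{e^{i(V+tH_{12})}-e^{iV}-itH_{12}e^{iW}\}\big]\\&+t\,E\{e^{i(V+tH_{12})}-e^{iW}\}.\end{aligned}\tag{2.2}$$

For the first term, hold $X_3,\dots,X_n$ fixed and set $u=e^{iA}-1$. Then
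$$e^{iV}=e^{iW}\{1+u(X_1)\}\{1+u(X_2)\}.$$
After multiplication by $H_{12}$, degeneracy removes from the conditional expectation every product except $u(X_1)u(X_2)$. Since $|u|\le|A|$, applying (2.1) and then averaging gives
$$|E(H_{12}e^{iV})|\le\rho\,E\{A^2(X_1)\}\le\rho B^2/n.$$

In the second term of (2.2), the expression in braces equals
$$itH_{12}\int_0^1\{e^{i(V+\theta tH_{12})}-e^{iW}\}\,d\theta,$$
which has modulus at most $|tH_{12}|R$. In the third term, the expression in braces has modulus at most $R$. Thus
$$|\varphi'(t)+t\varphi(t)|\le N\rho B^2/n+|t|\,E\{(NH_{12}^2+1)R\}.\tag{2.3}$$

Because $1\le N\{E(H_{12}^4)\}^{1/2}$, the Cauchy–Schwarz inequality bounds the last expectation by $6BN\{n^{-1}E(H_{12}^4)\}^{1/2}$. Using $N/n\le N^{1/2}$ and $6|t|\le5B$, we conclude that
$$|\varphi'(t)+t\varphi(t)|\le5\delta\{E(L^2)+2t^2\}.$$
The theorem follows from the identity
$$\varphi(t)-e^{-t^2/2}\varphi(0)=\int_0^te^{(r^2-t^2)/2}\{\varphi'(r)+r\varphi(r)\}\,dr.\qquad\blacksquare$$

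Hall's $U$-statistic theorem is the case $L=0$. It is not needed in the later sections.

**COROLLARY** ([8, Theorem 1]). *Let $H=H_n$ be symmetric and degenerate, with $0<E(H_{12}^2)<\infty$, and put $G(x,y)=E\{H(X_1,x)H(X_1,y)\}$. If*
$$\frac{E\{G^2(X_1,X_2)\}+n^{-1}E(H_{12}^4)}{\{E(H_{12}^2)\}^2}\to0,\tag{2.4}$$
*then $U/\{\tfrac12n^2E(H_{12}^2)\}^{1/2}$ is asymptotically standard normal.*

*Proof.* Given $u$, let $v(x)=E\{H(x,X_2)u(X_2)\}$. By the Cauchy–Schwarz inequality,
$$E|v(X_1)|^2=E\{G(X_1,X_2)u(X_1)\overline{u(X_2)}\}\le[E\{G^2(X_1,X_2)\}]^{1/2}E|u(X_1)|^2.$$
The left side of (2.1) is $|E\{u(X_1)v(X_1)\}|$, so a second application gives $\rho^4\le E\{G^2(X_1,X_2)\}$. Hence (2.4) implies $\delta\to0$, and Theorem 1 shows that $E\,e^{itU/s}\to e^{-t^2/2}$. Finally, $N\sim\frac12n^2$. $\blacksquare$

## 3. A DECOMPOSITION OF INTEGRATED SQUARE ERROR

Now let the $X_j$ have density $f$ on $\mathbb R^p$, with $M=\sup f<\infty$, and let $K$ be a bounded probability density. With $K_h(x)=h^{-p}K(x/h)$, the estimator is
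$$f_n(x)=n^{-1}\sum_{j=1}^nK_h(x-X_j).$$
Define
$$\kappa(v)=\int K(z)K(z+v)\,dz,\qquad\kappa_h(x)=h^{-p}\kappa(x/h),$$
$$m(x)=E\kappa_h(x-X_1)=\int\kappa(v)f(x+hv)\,dv.$$
Here $\kappa$ is the density of the difference of two independent vectors with density $K$. It is even and bounded by $\sup K$, and $0\le m\le M$.

Put $\xi_x(w)=K_h(w-x)-Ef_n(w)$. Since $\int K_h(w-x)K_h(w-y)\,dw=\kappa_h(x-y)$, we have
$$H(x,y)\equiv\int\xi_x\xi_y=\kappa_h(x-y)-m(x)-m(y)+Em(X_1).$$
This kernel is symmetric, satisfies $EH(x,X_1)=0$ for every $x$, and obeys
$$|H(x,y)-\kappa_h(x-y)|\le2M.\tag{3.1}$$
Similarly $\int\xi_x\,(Ef_n-f)=\beta(x)-E\beta(X_1)$, where
$$\beta(x)\equiv\int K_h(w-x)\{Ef_n(w)-f(w)\}\,dw=\int\{\kappa(v)-K(v)\}f(x+hv)\,dv.\tag{3.2}$$

Square the identity $f_n-f=(Ef_n-f)+n^{-1}\sum_j\xi_{X_j}$ and integrate. The mean of the result is
$$\begin{aligned}c(n)\equiv E(I_n)&=\int(Ef_n-f)^2+n^{-1}EH(X_1,X_1)\\&=\int(Ef_n-f)^2+(nh^p)^{-1}\int K^2-n^{-1}\iint\kappa(v)f(x)f(x+hv)\,dx\,dv,\end{aligned}\tag{3.3}$$
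and the remainder is
$$I_n-c(n)=2n^{-1/2}h^2S_n+2n^{-2}U_n+D_n.\tag{3.4}$$
Here $U_n=\sum_{j<l}H(X_j,X_l)$,
$$S_n=n^{-1/2}h^{-2}\sum_j\{\beta(X_j)-E\beta(X_1)\},\qquad D_n=n^{-2}\sum_j\{H(X_j,X_j)-EH(X_1,X_1)\}.$$
By (3.1), $H(x,x)$ lies within $2M$ of a constant, so that
$$E(D_n^2)\le4M^2n^{-3}.\tag{3.5}$$

## 4. THE LIMIT DISTRIBUTION OF INTEGRATED SQUARE ERROR

We impose the conditions of [8].

> **(C)** The kernel $K$ is a bounded probability density on $\mathbb R^p$, with zero mean and finite covariance matrix equal to $2k$ times the identity. The density $f$ and its second order partial derivatives are bounded and uniformly continuous.

We also suppose that $h\to0$ and $nh^p\to\infty$. With $\nabla^2$ denoting the Laplacian, put
$$\sigma_1^2=\int(\nabla^2f)^2f-\Big\{\int(\nabla^2f)f\Big\}^2,\qquad\sigma_3^2=\Big(\int f^2\Big)\Big(\int\kappa^2\Big).$$
Note that $0<\sigma_3^2<\infty$.

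(i) *The linear term.*

**LEMMA 1.** *Under* (C), *$h^{-2}\beta(x)$ is bounded uniformly in $x$ and $h$, and converges to $k\nabla^2f(x)$ for each $x$ as $h\to0$.*

It follows that $E(S_n^2)$ is bounded. Moreover, the mean square difference between $S_n$ and
$$kn^{-1/2}\sum_j\{\nabla^2f(X_j)-E\nabla^2f(X_1)\}$$
is at most $E\{h^{-2}\beta(X_1)-k\nabla^2f(X_1)\}^2$, which tends to zero by bounded convergence. The classical central limit theorem therefore gives, for each real $\tau$,
$$E\,e^{i\tau S_n}\to\exp(-\tfrac12\tau^2k^2\sigma_1^2).\tag{4.1}$$

(ii) *The quadratic term.* Define $\rho$, $\delta$ and $s=s_n$ as in Section 2, for the kernel $H$ of Section 3.

**LEMMA 2.** *Under* (C), *$\rho\le3M$. As $h\to0$, $\sup|H|=O(h^{-p})$ and $h^pE(H_{12}^2)\to\sigma_3^2$.*

Since $E(H_{12}^4)\le(\sup|H|)^2E(H_{12}^2)$, the lemma yields
$$\delta=O\{h^{p/2}+(nh^p)^{-1/2}\}\to0,\qquad s_n\sim2^{-1/2}\sigma_3\,nh^{-p/2}.$$
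Apply Theorem 1 with $L=\tau S_n$. In view of (4.1),
$$E\exp\{i(\tau S_n+tU_n/s_n)\}\to\exp\{-\tfrac12(\tau^2k^2\sigma_1^2+t^2)\}$$
for all real $\tau$ and $t$. That is,
$$(S_n,\;U_n/s_n)\to(k\sigma_1Z_1,\;Z_2)\tag{4.2}$$
in distribution, where $Z_1$ and $Z_2$ are independent standard normal variables.

(iii) *Normalization.* Let $d(n)$ be any positive sequence for which
$$a_n\equiv d(n)\,n^{-1/2}h^2\to a,\qquad b_n\equiv d(n)\,n^{-1}h^{-p/2}\to b,$$
with $a$ and $b$ finite. By (3.5), $d(n)D_n=O_p(b_nn^{-1/2}h^{p/2})=o_p(1)$. Hence (3.4) and (4.2) give
$$\begin{aligned}d(n)\{I_n-c(n)\}&=2a_nS_n+\{2^{1/2}\sigma_3+o(1)\}\,b_nU_n/s_n+o_p(1)\\&\to2ak\sigma_1Z_1+2^{1/2}b\sigma_3Z_2\end{aligned}$$
in distribution. The limit is normal, with zero mean and variance $4a^2k^2\sigma_1^2+2b^2\sigma_3^2$.

Observe that $a_n/b_n=(nh^{p+4})^{1/2}$. In the three cases listed below, $(a,b)$ equals $(1,0)$, $(0,1)$ and $(\lambda^{2/(p+4)},\lambda^{-p/\{2(p+4)\}})$, respectively. We have thus proved Hall's theorem.

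**THEOREM 2** ([8, Theorem 2]). *Assume* (C), *$h\to0$ and $nh^p\to\infty$, and let $c(n)=E(I_n)$, as given by (3.3). Then $d(n)\{I_n-c(n)\}$ converges in distribution to the normal law with zero mean and variance $\sigma^2$, in each of the following cases:*

(a) *$nh^{p+4}\to\infty$, with $d(n)=n^{1/2}h^{-2}$ and $\sigma^2=4k^2\sigma_1^2$;*

(b) *$nh^{p+4}\to0$, with $d(n)=nh^{p/2}$ and $\sigma^2=2\sigma_3^2$;*

(c) *$nh^{p+4}\to\lambda\in(0,\infty)$, with $d(n)=n^{(p+8)/\{2(p+4)\}}$ and*
$$\sigma^2=4k^2\sigma_1^2\lambda^{4/(p+4)}+2\sigma_3^2\lambda^{-p/(p+4)}.$$

As noted in [8], the last term of (3.3) may be omitted from $c(n)$. Indeed, its modulus is at most $M/n$, and $d(n)/n=b_nh^{p/2}\to0$.

*Remark.* The condition $nh^p\to\infty$ was used only in step (ii), and it can be relaxed to $n^2h^p\to\infty$. Normal limits in this range are known for related statistics [10, 14]. To see this, return to (2.3) with the kernel $H/s_n$ and $L=\tau S_n$, for fixed $\tau$ and bounded $t$. The first term there is $O(h^{p/2})$. By the lemmas and (5.1) below,
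$$\sup|g|=O(n^{-1/2}),\qquad\sup|H|/s_n=O(n^{-1}h^{-p/2}),$$
$$\sup_xE\{H^2(x,X_3)\}/s_n^2\le3M\sup|H|/s_n^2=O(n^{-2}).$$
Conditional orthogonality then gives $E(R\mid X_1,X_2)=O(n^{-1/2}+n^{-1}h^{-p/2})$ uniformly. The factor multiplying $R$ in (2.3) depends only on $X_1,X_2$ and has mean $2$. So the right side of (2.3) tends to zero, and (4.2) follows as before.

## 5. PROOFS OF THE LEMMAS

*Proof of Lemma 1.* The density $\kappa$ has zero mean and twice the covariance matrix of $K$. Therefore $\kappa-K$ has zero integral and zero first moments, and its matrix of second moments is $2k$ times the identity. Let $f''$ denote the Hessian of $f$. Taylor's formula, inserted in (3.2), gives
$$h^{-2}\beta(x)=\int\{\kappa(v)-K(v)\}\int_0^1(1-\theta)\,v^{T}f''(x+\theta hv)\,v\,d\theta\,dv.$$
The integrand is dominated by a constant multiple of the integrable function $|v|^2\{\kappa(v)+K(v)\}$, which proves boundedness. Since $f''$ is continuous, dominated convergence gives the limit $\frac12\cdot2k\operatorname{tr}f''(x)=k\nabla^2f(x)$. $\blacksquare$

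*Proof of Lemma 2.* By (3.1), $\sup|H|\le h^{-p}\sup K+2M$, and for every $x$,
$$E|H(x,X_1)|\le m(x)+2M\le3M.\tag{5.1}$$
We now use Schur's test. The inequality $|u(x)u(y)|\le\frac12\{|u(x)|^2+|u(y)|^2\}$ and the symmetry of $H$ show that
$$|E\{H_{12}u(X_1)u(X_2)\}|\le E\{|H_{12}|\,|u(X_1)|^2\}\le3M\,E|u(X_1)|^2,$$
so $\rho\le3M$. Finally,
$$h^pE\{\kappa_h^2(X_1-X_2)\}=\iint\kappa^2(v)f(x)f(x+hv)\,dx\,dv\to\sigma_3^2,$$
since $f$ is continuous and the integrand is dominated by $M\kappa^2(v)f(x)$. By (3.1) and Minkowski's inequality, the square root of the left side differs from $\{h^pE(H_{12}^2)\}^{1/2}$ by at most $2Mh^{p/2}$. Hence $h^pE(H_{12}^2)\to\sigma_3^2$. $\blacksquare$

## REFERENCES

[1] BARBOUR, A. D., AND EAGLESON, G. K. (1985). Multiple comparisons and sums of dissociated random variables. *Adv. in Appl. Probab.* **17** 147–162.

[2] BARBOUR, A. D., KAROŃSKI, M., AND RUCIŃSKI, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. *J. Combin. Theory Ser. B* **47** 125–145.

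[3] BENTKUS, V., AND GÖTZE, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.* **27** 454–521.

[4] BICKEL, P. J., AND ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[5] DE JONG, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75** 261–277.

[6] DÖBLER, C., AND PECCATI, G. (2019). Quantitative CLTs for symmetric U-statistics using contractions. *Electron. J. Probab.* **24**, no. 5, 1–43.

[7] GÖTZE, F., AND TIKHOMIROV, A. N. (1999). Asymptotic distribution of quadratic forms. *Ann. Probab.* **27** 1072–1098.

[8] HALL, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

[9] HUANG, K. H., LIU, X., DUNCAN, A. B., AND GANDY, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

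[10] JAMMALAMADAKA, S. R., AND JANSON, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Ann. Probab.* **14** 1347–1358.

[11] LIU, W. (2026). Normal approximation for U-statistics with cross-sectional dependence. *J. Econometrics* **258** 106325.

[12] PRIVAULT, N., AND SERAFIN, G. (2020). Berry–Esseen bounds for functionals of independent random variables. arXiv:2010.04387.

[13] RINOTT, Y., AND ROTAR, V. (1997). On coupling constructions and rates in the CLT for dependent summands with applications to the antivoter model and weighted U-statistics. *Ann. Appl. Probab.* **7** 1080–1105.

[14] ROBINS, J., LI, L., TCHETGEN TCHETGEN, E., AND VAN DER VAART, A. (2016). Asymptotic normality of quadratic estimators. *Stochastic Process. Appl.* **126** 3733–3759.

[15] ROSENBLATT, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *Ann. Statist.* **3** 1–14.

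[16] STEIN, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

[17] TIKHOMIROV, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25** 790–809.
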